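# Inference of Causal Effects when Acyclicity is Only Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average causal effect can be estimated without naming control variables, by fitting a linear structural causal model whose cyclicity is at most a tolerance $\epsilon$. We ask what such a least-squares fit controls for. With $n$ observations and $n^{-2}\ll\epsilon\ll n^{-1}$, we prove that it asymptotically controls for the ancestors of the exposure, which yields a confidence interval for the true effect. No other vanishing tolerance gives a centered normal limit in every model. We also prove that the worst-case bias has exact order $\epsilon^{1/8}$ in every dimension $d\ge3$. Optimal worst-case accuracy therefore requires $\epsilon=O(n^{-2})$, and no tolerance gives both properties. Adding a suitable fraction of the Gaussian log-determinant to the criterion gives both.

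## 1 Introduction

A researcher who estimates the effect of an exposure $x$ on an outcome $y$ by regression can report which variables were controlled for. Hult and Zachariah (2021) proposed a way to avoid choosing them. They fit a weighted graph $W$ on all $d$ observed variables by least squares and read the effect from the fit. The graph need not be a directed acyclic graph (DAG). It is only required that

$$\boxed{h(W):=\operatorname{tr}\exp(W\circ W)-d\le\epsilon}\tag{1}$$

where $\circ$ is the entrywise product. The function $h$, due to Zheng et al. (2018), vanishes exactly on DAGs.

The tolerance $\epsilon>0$ was introduced to make the asymptotic analysis tractable. The resulting inferences concern the effect $\gamma_\circ$ in the best population fit, which can differ from the true effect $\gamma_*$. In this paper we ask *which variables the estimator implicitly controls for, and for which tolerances*. One might expect any small tolerance to behave like zero. The following example shows otherwise.

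**Example: A vanishing effect.** Let the true graph be the fork $y\leftarrow x\to z$, with unit noise variances, weight $1$ on $x\to z$, and weight $b=\frac34\epsilon^{1/8}$ on $x\to y$. At the value $\epsilon=10^{-7}$ used by Hult and Zachariah, the true effect is $\gamma_*\approx0.100$. Yet every global minimizer has $|\gamma_\circ|<0.04$, even with infinite data (Lemma 3).

The reason is that least squares gains from closing directed paths into faint cycles. The fork has two directed paths, worth about $2\sqrt{2\epsilon}$ together. The chain $y\to x\to z$ has three, worth about $4\sqrt\epsilon$. Reversing the weak edge costs only about $b^4$.

**Contribution and related work.** We determine the role of the tolerance for the least-squares estimator $\gamma_n$. For fixed $d\ge3$ and Gaussian noise, the regimes are as follows.

| Tolerance $\epsilon\to0$ | Centered normal limit of $\sqrt n(\gamma_n-\gamma_*)$ in every model | Worst-case error |
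|---|---|---|
| $\epsilon=O(n^{-2})$ | no | $n^{-1/4}$, optimal |
| $n^{-2}\ll\epsilon\ll n^{-1}$ | yes, by controlling for the ancestors of $x$ | $\epsilon^{1/8}$, suboptimal |
| $\epsilon\gtrsim n^{-1}$ | no | $\epsilon^{1/8}$, suboptimal |

We then modify the criterion to obtain normality and the optimal rate together. No faithfulness condition, minimum edge strength or uniqueness of the minimizer is assumed.

The closest work is Hult and Zachariah (2021), who examine $|\gamma_\circ-\gamma_*|$ numerically and leave its analysis open. Identification at $\epsilon=0$ is due to Peters and Bühlmann (2014) and Loh and Bühlmann (2014). Wei et al. (2020) and Wu et al. (2026) describe the degeneracy of $h$ near DAGs, and Ng et al. (2022) prove that limit points of the quadratic penalty method are acyclic. Deng et al. (2026) give finite-sample guarantees under the exact constraint $h=0$ and a minimum signal strength. Our exponent $1/8$ cannot be deduced from near-feasibility alone, since a $d$-cycle satisfying (1) can be at distance of order $\epsilon^{1/(2d)}$ from every DAG.

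Strieder and Drton (2023) handle the singularities of the exact Gaussian model by inverting tests over causal orderings, which gives conservative confidence sets. Our interval comes from one smooth program, allows non-Gaussian noise, and has exact pointwise asymptotic coverage unless $y$ is an ancestor of $x$. The $n^{-1/4}$ barrier caused by weak edges serves only as a benchmark here; see Zhao (2026) for its appearance in a model with known noise variances.

We borrow two ideas. Lemma 9 adapts the successive removal of sinks (Ghoshal and Honorio, 2018; Chen et al., 2019) to cyclic matrices. The observation that least squares favors cycles, and that the log-determinant counteracts this, is due to Ng et al. (2020).

## 2 Problem Formulation

We first describe the model and the feasible set, and then the estimator and its measure of accuracy. Throughout, $d$ is fixed, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Positive constants $c,C$ may change from line to line.

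### 2.1 Model Class and Feasible Set

We observe $n$ independent copies of $v=(x,y,z^\top)^\top\in\mathbb R^d$, where

$$v=W_*^\top v+e$$

and $W_*$ is a DAG-matrix, with entry $(i,j)$ the weight of $i\to j$. The components of $e$ are independent and centered, with finite fourth moments and known variances. Since $h$ is invariant under diagonal similarity, we rescale so that these variances equal one.

Write $i\prec j$ if the true graph has a directed path from $i$ to $j\neq i$. Write $i\parallel j$ if $i\ne j$ and neither $i\prec j$ nor $j\prec i$.

The feasible set is $\mathcal W_\epsilon=\{W:h(W)\le\epsilon,\ \operatorname{diag}W=0\}$. Let $w_\pi$ be the product of the weights along a path or cycle $\pi$. Expanding the exponential in closed walks gives

$$h(W)\ \ge\sum_{\text{simple cycles }\pi}\frac{w_\pi^2}{(|\pi|-1)!}.\tag{2}$$

Let $m(J)$ be the principal minor of $I-W$ on the node set $J$, with $m(\varnothing)=1$.

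**Lemma 1.** *If $W\in\mathcal W_\epsilon$ and $\epsilon\le1$, then $|m(J)-1|\le C\sqrt\epsilon$ for every $J$, where $C$ depends only on $d$.*

*Proof.* By the Leibniz formula, $m(J)-1$ is a signed sum of products $w_{\pi_1}\cdots w_{\pi_k}$ over nonempty families of disjoint cycles. By (2), each factor is at most $\sqrt{(d-1)!\,\epsilon}$ in absolute value. ∎

From now on, $\epsilon$ is small enough that all these minors lie in $[1/2,2]$.

### 2.2 Target Quantity and Estimator

Let $Z=\operatorname{diag}(0,1,\dots,1)$. The average causal effect of $x$ on $y$ under $W$ is

$$\gamma(W)=[(I-WZ)^{-1}]_{12}=\sum_{\text{simple paths }\pi:1\to2}w_\pi\,\frac{m(\pi^c)}{m(\{2,\dots,d\})},\tag{3}$$

where $\pi^c$ is the set of nodes off the path. The first expression is Lemma 1 of Hult and Zachariah (2021), and the second is Cramer's rule. Our target is

$$\boxed{\gamma_*=\gamma(W_*).}$$

Let $\mathbb E_n$ denote the sample average. For $s\in(0,1]$, let $W_n$ minimize

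$$F(W)=\mathbb E_n\|(I-W^\top)v\|^2-2(1-s)\log\det(I-W)\tag{4}$$

over $\mathcal W_\epsilon$, and put $\gamma_n=\gamma(W_n)$. The choice $s=1$ is the estimator of Hult and Zachariah. The excluded endpoint $s=0$ is Gaussian maximum likelihood. Replacing $\mathbb E_n$ by $\mathbb E$ defines $\gamma_\circ$. Both $\epsilon$ and $s$ may depend deterministically on $n$.

A minimizer exists whenever $\mathbb E_n[vv^\top]$ is nonsingular. Ties are broken by a fixed measurable rule applied after a uniformly random relabeling of the nodes. This convention is used only in Theorem 7(a).

We will work in the coordinates

$$T=(I-W_*)^{-1},\quad \Delta=W-W_*,\quad U=T\Delta,\quad A=I-U=T(I-W).$$

With $E=\mathbb E_n[ee^\top]-I$, the identities $v=T^\top e$ and $\det T=1$ give

$$F(W)=\operatorname{tr}[A^\top(I+E)A]-2(1-s)\log\det A.\tag{5}$$

The population problem is the case $E=0$.

To measure worst-case accuracy, fix $R\ge1$ and let $\mathcal D$ be the set of DAG-matrices with entries in $[-R,R]$. Under Gaussian noise, define

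$$\mathcal R(\hat\gamma)=\inf\big\{t:\ \mathbb P(|\hat\gamma-\gamma_*|\le t)\ge\tfrac34\text{ for all }W_*\in\mathcal D\big\}.$$

The usual two-point argument shows that every estimator satisfies

$$\mathcal R(\hat\gamma)\ge\tfrac14n^{-1/4}.\tag{6}$$

Indeed, the single-edge models $x\to y$ and $y\to x$ with weight $b=\frac12n^{-1/4}$ have effects $b$ and $0$. Their $n$-sample Kullback–Leibler divergence is $nb^4/2=1/32$, so their total variation distance is at most $1/8$. An estimator with $\mathcal R<b/2$ would force this distance to be at least $1/2$.

## 3 Results

The results come in three parts. We find the worst-case error (Theorem 4), and then identify the implicit control variables and derive a confidence interval (Theorem 6). Finally, we show that the conditions on $\epsilon$ are necessary (Theorem 7) and resolve the resulting conflict (Corollary 8).

### 3.1 Worst-Case Error

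We begin with a deterministic bound.

**Lemma 2.** *Let $\|E\|\le1/2$, and let $W\in\mathcal W_\epsilon$ satisfy $F(W)\le F(W_*)$. Then, with $C$ depending only on $d$,*

$$\|AA^\top-I\|\le C\big(\|E\|+s^{1/2}\epsilon^{1/4}\big),\tag{7}$$

$$\|U\|\le C\big(\|E\|^{1/2}+s^{1/4}\epsilon^{1/8}+\epsilon^{1/4}\big).\tag{8}$$

*Proof.* Put $G=A^\top(I+E)A$ and $\psi(G)=\operatorname{tr}G-\log\det G-d$. By (5) and Lemma 1,

$$\psi(G)=F(W)-F(W_*)+\psi(I+E)-2s\log\det A\le\|E\|^2+Cs\sqrt\epsilon.$$

Each eigenvalue $\mu$ of $G$ contributes $\mu-1-\log\mu\ge0$ to $\psi(G)$. The eigenvalues are therefore bounded, and $\|G-I\|^2\le C\psi(G)$.

Since $I+E\succeq I/2$, the matrix $A$ is bounded as well. Thus $\|A^\top A-I\|\le\|G-I\|+C\|E\|$. This proves (7), because $AA^\top$ and $A^\top A$ have the same eigenvalues.

Now list the nodes in a topological order of the true graph, so that $T$ is unit upper triangular. For a trailing set $J=\{k,\dots,d\}$ we have $A_{JJ}=T_{JJ}(I-W)_{JJ}$. Hence $\det A_{JJ}=m(J)=1+O(\sqrt\epsilon)$.

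Lemma 9 in the supplementary material states that a matrix which is orthogonal up to $\delta$, and whose trailing minors are within $\delta$ of one, is within $C\sqrt\delta$ of $I$. Taking $\delta=C(\|E\|+s^{1/2}\epsilon^{1/4}+\epsilon^{1/2})$ gives (8). ∎

The next lemma shows that the exponent $1/8$ is attained. Let $F_0(W)=\|A\|^2$ denote the population least-squares criterion.

**Lemma 3.** *Let $d\ge3$ and $0<\epsilon\le10^{-7}$. Let the only true edges be $1\to2$, with weight $b=\frac34\epsilon^{1/8}$, and $1\to3$, with weight $1$.*

*(a) Some $W'\in\mathcal W_\epsilon$ has $F_0(W')\le d-3.49\sqrt\epsilon$.*

*(b) Every $W\in\mathcal W_\epsilon$ with $F_0(W)\le d-3.48\sqrt\epsilon$ has $|\gamma(W)|\le C\epsilon^{1/4}$. For $d=3$ one may take $C=2.17$.*

*Proof.* Write $\eta=\sqrt\epsilon$, so that $\sqrt\eta<0.0178$.

(a) Put $a=0.49\eta$, and let the nonzero entries of $W'$ be

$$W'_{21}=b,\quad W'_{13}=1,\quad W'_{12}=a/b,\quad W'_{31}=a,\quad W'_{32}=2a/b.$$

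Its simple cycles have products $a$, $a$ and $2a$. The traces $t_k=\operatorname{tr}(W'\circ W')^k$ satisfy $t_1=0$, $t_2=4a^2$ and $t_3=12a^2$. For $k\geq4$, the Cayley–Hamilton theorem gives $t_k=2a^2t_{k-2}+4a^2t_{k-3}\le72a^4$. Hence $h(W')\le4a^2+4a^4<\epsilon$.

Summing the residual variances,

$$
\begin{aligned}
F_0(W')-d&=(1-b^2-a)^2-1+b^2+a^2+(b-3a/b)^2+4a^2/b^2\\
&=-8a+b^4+13a^2/b^2+2ab^2+2a^2\\
&\le\eta\,(-3.92+0.3165+6.11\sqrt\eta+\eta)\le-3.49\eta .
\end{aligned}
$$

(b) Put $p=W_{21}$ and $q=W_{31}$. All rows of $U$ but the first agree with those of $W$, and

$$U_{11}=bp+q,\qquad U_{12}=\Delta_{12}+U_{32},\qquad U_{13}=\Delta_{13}+bU_{23}.$$

Since $F_0(W)-d=\|U\|^2-2U_{11}$, the Cauchy–Schwarz inequality gives

$$F_0(W)-d\ge U_{11}^2+p^2+q^2+\frac{\Delta_{12}^2}2+\frac{\Delta_{13}^2}{1+b^2}-2U_{11}.$$

In the last term, write $U_{11}=(W_{12}p+W_{13}q)-\Delta_{12}p-\Delta_{13}q$. The expression in parentheses is at most $\sqrt2\eta$ by (2). Completing the squares in $\Delta_{12}$ and $\Delta_{13}$,

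$$F_0(W)-d\ge-2\sqrt2\eta+U_{11}^2-p^2-b^2q^2\ge-2\sqrt2\eta-(1+2b^4)p^2,$$

where the last step uses $q^2\le2U_{11}^2+2b^2p^2$ and $2b^2\le1$. The hypothesis therefore forces $|p|\ge0.8\sqrt\eta$.

Every simple path $\pi$ from $1$ to $2$ forms a cycle with the edge $2\to1$. By (2), $|w_\pi|\le C\eta/|p|\le C\sqrt\eta$, and (3) gives the claim.

For $d=3$, (2) yields $|p|\,|W_{12}+W_{13}W_{32}|\le\sqrt3\eta$, and the denominator in (3) is at least $1-\eta$. This gives $C=2.17$. ∎

**Theorem 4.** *Let $d\ge3$ and $s=1$. For all sufficiently small $\epsilon\ge0$ and all sufficiently large $n$,*

$$\sup_{W_*\in\mathcal D}|\gamma_\circ-\gamma_*|\asymp\epsilon^{1/8},\qquad\mathcal R(\gamma_n)\asymp n^{-1/4}+\epsilon^{1/8}.$$

*The thresholds and the implied constants depend only on $d$ and $R$.*

*Proof.* By (3), $\gamma$ is a ratio of polynomials whose denominator is at least $1/2$ on $\mathcal W_\epsilon$. Under the conditions of Lemma 2, this gives $|\gamma(W)-\gamma_*|\le C\|U\|$ uniformly over $\mathcal D$. The first claim now follows from Lemma 2 with $E=0$ and from Lemma 3.

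For Gaussian noise, $\mathbb E\|E\|^2=d(d+1)/n$. Thus the event $\|E\|\le\delta_n:=2\sqrt{d(d+1)/n}$ has probability at least $3/4$. By (8), for every $s\in(0,1]$,

$$\mathcal R(\gamma_n)\le C\big(n^{-1/4}+s^{1/4}\epsilon^{1/8}+\epsilon^{1/4}\big).\tag{9}$$

For the lower bound, fix a small $\kappa\in(0,1]$. If $\delta_n>\kappa\epsilon^{1/4}$, then (6) suffices. Otherwise, take the model of Lemma 3 and work on the event $\|E\|\le\delta_n$. We have

$$F(W)=F_0(W)+\operatorname{tr}E+\langle E,AA^\top-I\rangle.$$

Both $W_n$ and $W'$ satisfy $\|AA^\top-I\|\le C\epsilon^{1/4}$, by (7) applied to the sample and population problems, respectively. Hence $F_0(W_n)\le F_0(W')+C\kappa\sqrt\epsilon$.

Choose $\kappa$ so that $C\kappa\le0.01$. Lemma 3(b) then gives $|\gamma_n-\gamma_*|\ge b-C\epsilon^{1/4}\ge b/2$ with probability at least $3/4$. ∎

### 3.2 Implicit Control Variables and Confidence Interval

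We now fix $W_*$ and allow constants to depend on it. Define

$$\Omega_{ij}=\begin{cases}1&\text{if }i\prec j,\\ 1/(2-s)&\text{if }i\parallel j,\\ 0&\text{otherwise,}\end{cases}$$

and let $\mathcal N$ be the set of pairs with $\Omega_{ij}\ne0$.

Standard constrained M-estimation does not apply, since the constraint degenerates as $\epsilon\to0$ and its multiplier can diverge. We instead evaluate the optimality condition in two directions. The first bounds the multiplier, and the second gives an expansion.

**Lemma 5.** *For each $\kappa>0$ there are $c,C>0$ with the following property. Let $0<\epsilon\le c$ and $\|E\|^2\le\kappa s\sqrt\epsilon$. Let $W$ be a local minimizer of $F$ on $\mathcal W_\epsilon$ with $\|E\|+\|U\|\le cs$. Put $\rho=\|E\|+\sqrt\epsilon$. Then $\|U\|\le C\rho$ and*

$$\|U-\Omega\circ E\|\le C\Big(\sqrt\epsilon+\frac{\rho^3}{\sqrt\epsilon}+\frac{\rho^2}s\Big).\tag{10}$$

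*Proof.* Put $P=\exp(W\circ W)$, so that $\partial_{ij}h=2W_{ij}P_{ji}$. Lemma 10 in the supplementary material provides four bounds:

- (i) $|U_{ij}|\le C\sqrt\epsilon$ for $(i,j)\notin\mathcal N$, which includes the diagonal;
- (ii) $0\le P_{ji}\le C\|U\|^2$ for $(i,j)\in\mathcal N$;
- (iii) $|\partial_{ij}h|\le C\epsilon$ if $i\to j$ is a true edge;
- (iv) $\langle\nabla h,\Delta\rangle\ge h(W)$.

Define $LX=X+(1-s)X^\top$. In terms of symmetric and skew-symmetric parts,

$$\langle LX,X\rangle=(2-s)\|X_{\rm sym}\|^2+s\|X_{\rm skew}\|^2.\tag{11}$$

Differentiating (5) with respect to $U$ gives

$$\tfrac12\nabla_UF=-(I+E)(I-U)+(1-s)(I-U)^{-\top}=-sI-E+LU+r,$$

where $\|r\|\le C(\|E\|+\|U\|)\|U\|$.

By (iv), $\nabla h\ne0$ whenever the constraint is active. Hence there is $\lambda\ge0$, with $\lambda h(W)=\lambda\epsilon$, such that every $V$ with zero diagonal satisfies

$$\langle-sI-E+LU+r,\,TV\rangle+\lambda\langle\nabla h,V\rangle=0.\tag{12}$$

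*First direction.* Take $V=\Delta$ and write $Q=\langle LU,U\rangle$. By (i) and (iv),

$$Q+\lambda\epsilon\le Cs\sqrt\epsilon+\langle E,U\rangle+\|r\|\|U\|.$$

As $E$ is symmetric, (11) gives $\langle E,U\rangle\le\|E\|\sqrt Q\le\|E\|^2+Q/4$. For small $c$ we also have $\|r\|\|U\|\le s\|U\|^2/4\le Q/4$. Thus $Q/2+\lambda\epsilon\le Cs\sqrt\epsilon$, so

$$\lambda\le Cs/\sqrt\epsilon,\qquad\|U\|^2\le C\sqrt\epsilon.\tag{13}$$

*Second direction.* Define

$$\bar U_{ij}=\begin{cases}E_{ij}-(1-s)U_{ji}&\text{if }i\prec j,\\ E_{ij}/(2-s)&\text{if }i\parallel j,\\ U_{ij}&\text{otherwise.}\end{cases}$$

Then $L\bar U-E$ vanishes on $\mathcal N$. By (i), $\|\bar U-\Omega\circ E\|\le C\sqrt\epsilon$, and so $\|\bar U\|\le C\rho$.

The matrix $H=U-\bar U$ is supported on $\mathcal N$. So is $V=(I-W_*)H$: if $i=j$ or $j\prec i$, then every child $k$ of $i$ has $j\prec k$ and hence $H_{kj}=0$. With this $V$, equations (11) and (12) give

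$$s\|H\|^2\le\langle LH,H\rangle=-\langle r,H\rangle-\lambda\langle\nabla h,V\rangle.$$

We bound $\langle\nabla h,V\rangle$ from below. True edges contribute at least $-C\epsilon\|H\|$, by (iii). For any other pair in $\mathcal N$, the identity $\Delta=V+T^{-1}\bar U$ gives $W_{ij}=V_{ij}+O(\rho)$. By (ii), its contribution is

$$2P_{ji}W_{ij}V_{ij}\ge2P_{ji}\big(V_{ij}^2-C\rho|V_{ij}|\big)\ge-C\rho\|U\|^2\|H\|.$$

Using the bound on $\lambda$ in (13), we obtain

$$\|H\|\le C\Big(\frac{(\|E\|+\|U\|)\|U\|}s+\sqrt\epsilon+\frac{\rho\|U\|^2}{\sqrt\epsilon}\Big).\tag{14}$$

For small $c$, the first term contributes at most $\|U\|/2$. By (13), the other two contribute at most $C\rho$. Since $\|U\|\le\|H\|+C\rho$, it follows that $\|U\|\le C\rho$. Substituting this into (14) proves (10). ∎

Let $\beta_n^{\rm an}$ be the least-squares coefficient of $x$ when $y$ is regressed on $x$ and the true ancestors of $x$. Let $\beta_n^{\rm nd}$ be the same coefficient when the controls are all true non-descendants of $x$. If $y$ is itself among the controls, the coefficient is zero.

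To construct the interval, put $P=\exp(W_n\circ W_n)$ and

$$\omega_j=\begin{cases}0&\text{if }P_{j1}>\sqrt\epsilon,\\ 1&\text{if }P_{j1}\le\sqrt\epsilon<P_{1j},\\ 1/(2-s)&\text{otherwise,}\end{cases}\qquad\hat\sigma^2=\sum_j\omega_j^2\,[(I-W_n)^{-1}]_{j2}^2 .$$

With $\chi^2_{1,\alpha}$ the $(1-\alpha)$-quantile of the $\chi_1^2$ distribution, set

$$\Gamma_{\alpha,n}=\{\gamma:\ n(\gamma-\gamma_n)^2\le\hat\sigma^2\chi^2_{1,\alpha}\}$$

if $\omega_2>0$, and $\Gamma_{\alpha,n}=\{0\}$ if $\omega_2=0$.

**Theorem 6.** *Suppose that*

$$n^2\epsilon\to\infty,\qquad n\epsilon\to0,\tag{15}$$

*and that $\max\{n^{-1/6},(n\sqrt\epsilon)^{-1}\}\le s\le1$ for large $n$. Then, for every DAG-matrix $W_*$,*

$$\boxed{\gamma_n=\frac{\beta_n^{\rm an}+(1-s)\beta_n^{\rm nd}}{2-s}+o_p(n^{-1/2}).}\tag{16}$$

*In particular, least squares $(s=1)$ controls for the ancestors of $x$. Moreover:*

*(a) If $y$ is not an ancestor of $x$, then $\sqrt n(\gamma_n-\gamma_*)/\hat\sigma\xrightarrow{d}N(0,1)$ and $\mathbb P(\gamma_*\in\Gamma_{\alpha,n})\to1-\alpha$.*

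*(b) If $y$ is an ancestor of $x$, then $\gamma_*=0$, $\sqrt n\gamma_n\xrightarrow{p}0$ and $\mathbb P(\Gamma_{\alpha,n}=\{0\})\to1$.*

*Proof.* We have $\|E\|=O_p(n^{-1/2})$ and $\epsilon^{1/8}=o(n^{-1/8})=o(s^{3/4})$. Lemma 2 therefore gives $\|E\|+\|U\|=o_p(s)$. Also, $\|E\|^2/(s\sqrt\epsilon)\le n\|E\|^2=O_p(1)$.

Thus Lemma 5 applies with limiting probability arbitrarily close to one when $\kappa$ is large, and $\rho=O_p(n^{-1/2})$. It gives

$$\sqrt n\,\|U-\Omega\circ E\|=O_p\Big(\sqrt{n\epsilon}+\frac1{n\sqrt\epsilon}+\frac1{s\sqrt n}\Big)=o_p(1).$$

Let $M=(I-W_*Z)^{-1}$. Its entries sum over the true paths that never enter node $1$. Hence row $j$ of $M$ equals row $j$ of $T$ unless $j\prec1$. Differentiating (3),

$$\gamma(W)-\gamma_*=[M\Delta ZM]_{12}+O(\|U\|^2)=\sum_{j\ne1}U_{1j}M_{j2}+O(\|U\|^2).\tag{17}$$

Since $\Omega_{1j}=0$ for $j\prec1$, we conclude that

$$\gamma_n-\gamma_*=\sum_j\Omega_{1j}T_{j2}E_{1j}+o_p(n^{-1/2}).\tag{18}$$

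Now let $K$ be either of the two control sets. Both $K$ and $K\cup\{1\}$ are closed under taking ancestors. Thus $v_K$ and $e_K$ span the same space, and this space contains $x-e_1$. The coefficient of $x$ is therefore that of $e_1$ in the regression of $y=\sum_jT_{j2}e_j$ on $(e_1,e_K)$. It equals

$$\gamma_*+\sum_{j\notin K\cup\{1\}}T_{j2}E_{1j}+O_p(n^{-1}).$$

For $\beta_n^{\rm nd}$ the sum runs over the descendants of node $1$. For $\beta_n^{\rm an}$ it also includes the nodes $j\parallel1$. Comparison with (18) proves (16).

If $i\prec j$, then $P_{ij}$ converges in probability to a positive constant. For all other $i\ne j$, bound (ii) gives $P_{ij}=O_p(n^{-1})=o_p(\sqrt\epsilon)$. Since also $P_{11}\ge1$, we have $\omega_j=\Omega_{1j}$ for all $j$ with probability tending to one. Hence $\hat\sigma^2=\sum_j\Omega_{1j}^2T_{j2}^2+o_p(1)$.

The vector $(\sqrt nE_{1j})_{j\ne1}$ is asymptotically standard normal. In case (a), $\Omega_{12}T_{22}\ge1/2$, so (18) and Slutsky's theorem give the claim. In case (b), $T_{j2}\ne0$ implies $j\prec1$. Then $\gamma_*$, $\Omega_{12}$ and the sum in (18) all vanish. ∎

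*Remark.* The coverage is pointwise in $W_*$. The two models behind (6) prevent intervals whose width is uniformly $O(n^{-1/2})$ from having uniform coverage above $1/2$.

*Remark.* We do not use the covariance formula in Theorem 5 of Hult and Zachariah (2021), which omits the curvature of a binding constraint (cf. Shapiro, 1989). For example, minimize $\frac12\mathbb E_n\|\theta-v\|^2$ on the unit circle, with $v\sim N(\mu,I)$ and $\mu\ne0$. That formula returns the tangent projector $\Pi$. The minimizer $\mathbb E_nv/\|\mathbb E_nv\|$ has asymptotic covariance $\Pi/\|\mu\|^2$.

### 3.3 Normality versus Worst-Case Accuracy

For least squares, both conditions in (15) are necessary.

**Theorem 7.** *Let $s=1$, let the noise be Gaussian, and let $0\le\epsilon\to0$.*

*(a) If $\liminf n^2\epsilon<\infty$ and $W_*=0$, then there are no constants $c_n$ for which $\sqrt n(\gamma_n-c_n)$ has a normal limit, degenerate or not.*

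*(b) If $\limsup n\epsilon>0$ and the only true edge is $y\to x$, with weight one, then $\sqrt n(\gamma_n-\gamma_*)$ has no centered normal limit.*

*Proof.* (a) Pass to a subsequence with $n\sqrt\epsilon\le K$. Here $U=W$, and (5) becomes

$$F(W)-F(0)=\|W\|^2-2\langle E,W\rangle+\operatorname{tr}(W^\top EW).$$

When $\|E\|\le1/2$, the minimizer $W=W_n$ therefore satisfies $\|W\|\le4\|E\|$. The first two terms can be written as

$$\sum_{i<j}\big[(W_{ij}+W_{ji}-E_{ij})^2-E_{ij}^2-2W_{ij}W_{ji}\big],$$

and $|W_{ij}W_{ji}|\le\sqrt\epsilon$ by (2). The strictly upper triangular part of $E$ is feasible. Comparing $W$ with it gives

$$(W_{12}+W_{21}-E_{12})^2\le d^2\sqrt\epsilon+C\|E\|^3.$$

Shrinking $W_{12}$ toward zero preserves feasibility. Hence $W_{12}\,\partial_{12}F\le0$, which gives

$$W_{12}(W_{12}-E_{12})\le C\|E\|^3.$$

By tightness, $\sqrt n(W_{12},W_{21},E_{12})$ converges in distribution along a further subsequence. Its limit $(X,Y,\xi)$ has $\xi\sim N(0,1)$ and satisfies, almost surely,

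$$|XY|\le K,\qquad|X+Y-\xi|\le d\sqrt K,\qquad X(X-\xi)\le0.\tag{19}$$

Exchanging nodes $1$ and $2$ shows that $(Y,X,\xi)$ has the same law as $(X,Y,\xi)$. By (17), $\sqrt n\gamma_n\xrightarrow{d}X$, so it suffices to prove that $X$ is not normal.

The first two relations in (19) give $\max(|X|,|Y|)\ge|\xi|-(d+1)\sqrt K$. By symmetry,

$$2\,\mathbb P(|X|>t)\ge\mathbb P\big(|\xi|>t+(d+1)\sqrt K\big)\quad\text{for all }t>0.$$

If $X$ were normal, its variance would thus be at least one. The third relation places $X$ between $0$ and $\xi$, so this forces $X=\xi$ almost surely. By symmetry $Y=\xi$ as well, which contradicts $|XY|\le K$.

(b) Pass to a subsequence with $n\epsilon\ge c_0>0$, so that $\|E\|=O_p(\sqrt\epsilon)$. Lemmas 2 and 5 give $\|U\|=O_p(\sqrt\epsilon)$. In this model $\operatorname{tr}U=W_{12}$, so (5) and (17) yield

$$F(W_n)-F(W_*)=-2(W_n)_{12}+O_p(\epsilon),\qquad\gamma_n=(W_n)_{12}+O_p(\epsilon).$$

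Add to $W_*$ the edge $1\to2$ with weight $\sqrt\epsilon/2$. The result has $h=2\cosh(\sqrt\epsilon/2)-2\le\epsilon$, and its criterion value is $F(W_*)-\sqrt\epsilon+O_p(\epsilon)$. Hence $\gamma_n\ge\sqrt\epsilon/2-O_p(\epsilon)$. Thus $\mathbb P(\sqrt n\gamma_n\ge\sqrt{c_0}/4)\to1$, whereas $\gamma_*=0$. ∎

*Remark.* With $E=0$ and $s=1$, Lemmas 2 and 5 give $|\gamma_\circ-\gamma_*|=O(\sqrt\epsilon)$ for each fixed model. The proof of (b) shows that this order is attained. The gap examined in Section 4.5 of Hult and Zachariah (2021) thus has the sharp rates $\epsilon^{1/2}$ pointwise and $\epsilon^{1/8}$ uniformly.

Call $\gamma_n$ *rate-optimal* if $\mathcal R(\gamma_n)=O(n^{-1/4})$. Call it *asymptotically normal* if $\sqrt n(\gamma_n-\gamma_*)$ has a centered, possibly degenerate, normal limit for every $W_*$.

**Corollary 8.** *Let $d\ge3$, let the noise be Gaussian, and let $\epsilon\to0$.*

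*(a) For $s=1$, the estimator is rate-optimal if and only if $n^2\epsilon$ is bounded. It is asymptotically normal if and only if $n^2\epsilon\to\infty$ and $n\epsilon\to0$. No sequence of tolerances gives both properties.*

*(b) For $s=n^{-1/6}$ and $\epsilon=n^{-5/3}$, the estimator has both properties. Its limiting variance is at most that of least squares under (15).*

*Proof.* Part (a) combines Theorems 4, 6 and 7.

In part (b), $s\sqrt\epsilon=1/n$. Thus (9) gives rate optimality, and Theorem 6 applies. By (18), the limiting variance is

$$\sum_{j:\,1\prec j}T_{j2}^2+\frac14\sum_{j:\,1\parallel j}T_{j2}^2 .$$

For least squares, the factor $1/4$ is replaced by $1$. ∎

## 4 Numerical Illustrations

The numbers below are evaluations of the formulas in Section 3, not simulation results.

### 4.1 A Weak Edge

Take $d=3$ and $\epsilon=10^{-7}$ in Lemma 3. Then $\gamma_*=\frac34\cdot10^{-7/8}\approx0.100$, while $|\gamma_\circ|\le2.17\cdot10^{-7/4}<0.039$. The bias exceeds $0.06$, although $\sqrt\epsilon\approx0.0003$. Any interval that concentrates on $\gamma_\circ$ has limiting coverage zero for the true effect.

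### 4.2 A Confounder and a Collider

The introductory model of Hult and Zachariah (2021) has edges $x\leftarrow z_2\to y$ and $x\to z_1\leftarrow y$, all of weight one. The only ancestor of $x$ is $z_2$. Under (15), Theorem 6 says that their estimator agrees to first order with the regression that controls for $z_2$ and leaves out the collider.

At $n=10^4$, the asymptotic half-width of the 95% interval is $1.96/\{(2-s)\sqrt n\}$, which is $0.020$ for least squares. The choice in Corollary 8(b) is $s\approx0.22$ and $\epsilon\approx2.2\cdot10^{-7}$, with half-width $0.011$.

## 5 Conclusion

The acyclicity tolerance is a statistical tuning parameter. Between $n^{-2}$ and $n^{-1}$, it removes the non-normality of the exact DAG fit and makes least squares control for the ancestors of the exposure. It also rewards reversing edges as large as $\epsilon^{1/8}$, which spoils the worst-case rate as soon as $\epsilon\gg n^{-2}$. A partial log-determinant term reduces this reward enough to restore the optimal rate while preserving normality.

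Our analysis assumes fixed dimension and known noise variances. The upper bounds and Theorem 6 hold for any local minimizer whose criterion value is at most $F(W_*)$, but we do not show that a particular solver finds one. That question, and the dependence of the constants on $d$, remain open.

## References

- Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- Deng, C., Lee, I. and Aragam, B. (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.
- Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Hult, L. and Zachariah, D. (2021). Inference of causal effects when control variables are unknown. *UAI*, PMLR 161, 1300–1309. arXiv:2012.08154.
- Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR* 15.
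- Ng, I., Ghassami, A. and Zhang, K. (2020). On the role of sparsity and DAG constraints for learning linear DAGs. *NeurIPS*.
- Ng, I., Lachapelle, S., Ke, N. R., Lacoste-Julien, S. and Zhang, K. (2022). On the convergence of continuous constrained optimization for structure learning. *AISTATS*.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- Shapiro, A. (1989). Asymptotic properties of statistical estimators in stochastic programming. *Annals of Statistics* 17.
- Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298.
- Wei, D., Gao, T. and Yu, Y. (2020). DAGs with No Fears: A closer look at continuous optimization for learning Bayesian networks. *NeurIPS*.
- Wu, R., Chen, Z., Xie, H., Lian, D. and Chen, E. (2026). Support selection beyond smooth DAG exactness: Completion geometry, score margins, and selective certificates. arXiv:2608.08103.
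- Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
- Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*.

## 6 Supplementary Material

### 6.1 Lemmas and Proofs

**Lemma 9.** *Let $A\in\mathbb R^{d\times d}$ satisfy $\|A^\top A-I\|\le\delta$ and $|\det A_{JJ}-1|\le\delta$ for every $J=\{k,\dots,d\}$. Then $\|A-I\|\le C\sqrt\delta$, where $C$ depends only on $d$.*

*Proof.* For $\delta>1/2$, the claim follows from $\|A\|^2\le d+\sqrt d\,\delta$. For $\delta\le1/2$ we use induction on $d$, the case $d=1$ being immediate. Partition

$$A=\begin{pmatrix}A_1&u\\ w^\top&a\end{pmatrix},\qquad|a-1|\le\delta.$$

The last diagonal entries of $A^\top A$ and $AA^\top$ are at most $1+\delta$. Hence $\|u\|^2\le3\delta$ and $\|w\|^2\le3\delta$. The leading block of $A^\top A$ is $A_1^\top A_1+ww^\top$, so $\|A_1^\top A_1-I\|\le4\delta$.

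The Schur complement $A'=A_1-uw^\top/a$ is within $6\delta$ of $A_1$. Thus $\|A'^\top A'-I\|\le C\delta$. Each trailing minor of $A'$ is a trailing minor of $A$ divided by $a$, and so lies within $4\delta$ of one.

The induction hypothesis, applied with $C\delta$, gives $\|A'-I\|\le C\sqrt\delta$. Together with the bounds on $A_1-A'$, $u$, $w$ and $a$, this proves the claim. ∎

**Lemma 10.** *There are $c,C>0$, depending only on $W_*$, such that bounds (i)–(iv) in the proof of Lemma 5 hold for every $W\in\mathcal W_\epsilon$ with $\|U\|\le c$.*

*Proof.* The norms $\|U\|$ and $\|\Delta\|$ are comparable. For small $c$, the weights of $W$ on true edges are bounded away from zero, and all entries of $W$ are bounded in absolute value by some $K\ge1$.

(i) If $j\prec k$, the edge $k\to j$ closes a true path into a cycle. By (2), $|\Delta_{kj}|=|W_{kj}|\le C\sqrt\epsilon$. Now let $i=j$ or $j\prec i$. Every nonzero term of $U_{ij}=\sum_kT_{ik}\Delta_{kj}$ has $j\prec k$, because $\Delta_{jj}=0$. The bound follows.

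(ii) If $(i,j)\in\mathcal N$, every walk from $j$ to $i$ uses an edge outside the true graph. Its squared weight is at most $\|\Delta\|^2$. Hence

$$P_{ji}\le\|\Delta\|^2\sum_{k\ge1}(dK^2)^k/k!.$$

(iii) The function $h$ is the sum, over all closed walks of all lengths $k\ge1$, of the squared product of the weights divided by $k!$. The operator $W_{ij}\partial_{ij}$ multiplies each term by twice the number of times its walk uses $i\to j$.

Every closed walk contains a simple cycle. By (2), the squared product along a walk of length $k$ is therefore at most $K^{2k}(d-1)!\,h(W)$. There are at most $d^k$ such walks, so

$$0\le W_{ij}\,\partial_{ij}h\le2(d-1)!\,h(W)\sum_{k\ge1}\frac{k(dK^2)^k}{k!}\le Ch(W).$$

On a true edge we may divide by $W_{ij}$, which gives $|\partial_{ij}h|\le Ch(W)\le C\epsilon$.

(iv) Every closed walk uses at least one edge outside the true graph, and $\Delta_{ij}=W_{ij}$ on such edges. These edges therefore contribute at least $2h(W)$ to $\langle\nabla h,\Delta\rangle$. By the proof of (iii), the true edges contribute at least $-C\|\Delta\|h(W)$, which is at least $-h(W)$ for small $c$. ∎
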